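# The Approximation Exponent of Non-Preemptive Speed Scaling on Unrelated Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive speed scaling on $m$ unrelated processors. Each of $n$ jobs has a time window, which is the same on all processors, and a volume, which may depend on the processor. Running at speed $s$ draws power $s^\alpha$ for a fixed rational $\alpha>1$, and the total energy is to be minimized. The problem was known to be APX-hard, and the existence of a constant factor approximation was open.

We show that the best polynomial-time approximation ratio grows polynomially in $m$, with exponent exactly $2(\alpha-1)$. For every $\epsilon>0$, the ratio $m^{2(\alpha-1)-\epsilon}$ is unattainable unless P = NP, even on laminar instances with $n$ polynomial in $m$. Conversely, we give a deterministic polynomial-time algorithm with ratio $m^{2(\alpha-1)}\,\mathrm{polylog}(n+m)$.

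We also give a quasipolynomial-time approximation scheme for any number of processors that form polylogarithmically many uniformly related groups. Finally, if the time windows may depend on the processor, then five processors already make the problem NP-hard to approximate within $n^{(\alpha-1)/2-\epsilon}$.

## 1 Introduction

A processor saves energy by running slowly, but deadlines limit how slowly it may run. In the model of Yao, Demers and Shenker [11], a job $j$ has a *volume* of work that must be completed within its *time window* $[r_j,d_j)$, and speed $s$ requires power $s^\alpha$. In the *non-preemptive* version, each job occupies one uninterrupted interval on one processor. If a system combines different kinds of processors, then the volume $v_{ij}$ of job $j$ also depends on the processor $i$. Such processors are called *unrelated*.

Heterogeneity and non-preemption are each tractable on their own. With preemption but without migration, unrelated processors admit a constant factor approximation [3]. Without preemption, so does a single processor [1], and Huang and Ott [8] obtained a quasipolynomial-time approximation scheme (QPTAS) for a single processor and laminar time windows.

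Much less is known about the combination. Cohen-Addad et al. [6] proved it APX-hard. Bampis, Letsios and Lucarelli [4] achieved the ratio $O((v_{\max}/v_{\min})^\alpha)$, where $v_{\max}$ and $v_{\min}$ are the extreme volumes. They asked whether a constant ratio is possible on multiple processors, and they called for further inapproximability results.

### 1.1 Our Results and Techniques

We answer this question negatively for unrelated processors, and we determine the exponent of the best possible ratio. Except in the last result below, time windows do not depend on the processor.

**Hardness for Unrelated Processors:** Unless P = NP, no polynomial-time algorithm has ratio $m^{2(\alpha-1)-\epsilon}$ for any $\epsilon>0$ (Theorem 1). The hard instances are laminar, so the tree structure exploited in [8] does not help here. A direct encoding of graph coloring would shorten jobs by a factor of at most about $m$, because the processors can take turns. We gain a second factor of nearly $m$ by creating conflicts between jobs that run at *different* times.

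**Approximation for Unrelated Processors:** We give a deterministic polynomial-time algorithm with ratio $O\big((m^2\log^7(n+m))^{\alpha-1}\big)$ (Theorem 2). On the instances of Theorem 1 this is $m^{2(\alpha-1)+o(1)}$, so the exponent is tight. The algorithm solves a recursive matching relaxation, in which a job pays for its own energy and for rescheduling the jobs that it displaces.

**Few Processor Types:** Two processors have the same *type* if their volume vectors are proportional. For $K$ types and any number of processors, we compute a $(1+\epsilon)$-approximation in time $2^{(K\log n/\epsilon)^{O(1)}}$ times a polynomial in the input size (Theorem 3). In particular, there is a QPTAS for uniformly related processors ($K=1$), and for polylogarithmically many unrelated ones.

**Processor-Dependent Time Windows:** In the fully heterogeneous model of [3, 4], the windows may also depend on the processor. Here the ratio $n^{(\alpha-1)/2-\epsilon}$ is NP-hard to achieve with five processors (Theorem 4).

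### 1.2 Related Work

Yao et al. [11] solved the preemptive single-processor problem in polynomial time. Antoniadis and Huang [1] showed that the non-preemptive problem is strongly NP-hard and gave the first constant ratio, which was improved in [3, 4, 6]. After the QPTAS of Huang and Ott [8] for laminar instances, Im and Shadloo [10] announced a QPTAS for general instances on identical processors. The new content of Theorem 3 is therefore the treatment of non-identical processors.

Several of our ingredients come from earlier work. Short jobs that leave no room for a long one appear in the gap examples of [2, 6]. Our reduction applies a standard graph product to the hardness of coloring [7, 12], and our shifted time axis follows Chan [5]. The approximation scheme borrows two ideas from [8]: handing jobs down a tree of intervals, and fitting jobs into time taken from other jobs. Its dyadic dynamic program and its geometric rounding of ranks follow Im et al. [9].

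### 1.3 Organization of the Paper

Section 2 fixes the notation and discretizes the problem. Sections 3 and 4 contain the lower and the upper bound for unrelated processors, and Section 5 contains the approximation scheme. The proofs and the result on processor-dependent windows are in the appendix.

## 2 Preliminaries and Notations

There are $n\ge2$ jobs and $m\ge2$ processors. Job $j$ has window $W_j=[r_j,d_j)$ and volume $v_{ij}>0$ on processor $i$. All data are rational. A *schedule* gives each job a processor and a half-open *execution interval* inside its window, such that the intervals on each processor are disjoint.

Put $\beta:=\alpha-1$. By convexity, each job runs at uniform speed, so executing $j$ on $i$ for time $\ell$ costs $v_{ij}^\alpha/\ell^\beta$. We write $E(S)$ for the energy of a schedule $S$ and OPT for the minimum energy. Logarithms are binary, and hidden constants may depend on $\alpha$. Our algorithms can replace each job energy by an arbitrarily close rational number, and we ignore this error.

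**Definition 1 (Types).** *An instance has $K$ types if each processor $i$ has a type $\tau(i)\in\{1,\dots,K\}$ and an efficiency $\sigma_i>0$ such that $v_{ij}=w_{\tau(i),j}/\sigma_i$ for suitable numbers $w_{\tau,j}$.*

Every instance has this form with $K=m$.

Rescaling time multiplies all energies by the same factor, so we may start with all windows inside $[0,1)$.

**Definition 2 (Cells).** *The cells are the root $[0,2)$ and, recursively, the two halves of every cell. The home $U_j$ of job $j$ is the smallest cell containing $W_j$.*

Any two cells are nested or disjoint. The midpoint of $U_j$ lies in the interior of $W_j$.

**Lemma 1.** *For some $a\in\{0,\dots,2n\}$, translating all windows by $a/(2n+1)$ gives $|U_j|\le 6n|W_j|$ for every job $j$.*

We apply this translation from now on. For an integer precision parameter $p\ge8$, let
$$\lambda:=12pn^2,\qquad Z:=12n\lambda .$$

**Definition 3 (Aligned Interval).** *An interval is aligned if it is the union of $r$ consecutive cells of equal length, where $p\le r<2p$.*

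**Proposition 1.**

*(a) Every interval $I\subseteq[0,2)$ contains an aligned interval of length at least $(1-3/p)|I|$.*

*(b) Both halves of an aligned interval are aligned. At most $2p$ aligned intervals of a given length contain a given point.*

*(c) Let $u$ be a cell and $t$ a point. The aligned intervals of length at least $|u|/(2Z)$ whose closure contains $t$ have only $O(p\log(pn))$ different endpoints in the interior of $u$.*

The next lemma shows that no job needs to be much shorter than its window. Its second part is used only in Section 5. We write $\sigma(j)$ for the efficiency of the processor that executes $j$.

**Lemma 2.** *There is a schedule of energy at most $(1-3/p)^{-3\beta}\,\mathrm{OPT}$ with the following properties.*

*(i) The execution interval of each job $j$ is aligned and has length at least $|U_j|/Z$.*

*(ii) There are numbers $b_j$ with $b_j/\lambda\le\sigma(j)\le b_j$. Among the jobs executed on any one type, $W_j\subseteq W_{j'}$ implies $b_j\le b_{j'}$, and jobs with a common home have only $O(p^2\log^2(pn))$ different values $b_j$.*

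## 3 Hardness for Unrelated Processors

We use the following theorem of Zuckerman [12], which derandomizes a result of Feige and Kilian [7]: *for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $h$-vertex graph within $h^{1-\delta}$.*

The reduction divides time into frames, and frames into segments. Each *main processor* has one long job. If this job covers a whole segment, it pushes many tiny jobs onto certain *sensor processors*, which makes them useless for the entire frame. Further jobs, whose window is the frame, need one of two sensors to be usable. Two long jobs can thus be in conflict whenever they cover segments of the same frame, even if they never overlap. A graph product lets many main processors share a sensor. As a result, both the number of frames and the number of segments per frame can be almost $m$.

Fix an integer $k\ge2$. Let $G$ be a graph with vertex set $[h]=\{1,\dots,h\}$, and put
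$$N:=h^k,\quad M:=h^{k-1},\quad T:=M^2,\quad D:=kh^2M^3,\quad Q:=2(NDT)^{\lceil\alpha/\beta\rceil}.$$
The normalization of time from Section 2 is not used in this section.

**Definition 4 (Instance $\mathcal I(G)$).** The horizon $[0,T)$ consists of $M$ *frames*. Each frame consists of $M$ unit *segments*, numbered $1,\dots,M$. Each segment consists of $Q$ *ticks* of length $1/Q$.

There is a main processor for each $a\in[h]^k$ and a sensor for each $(x,c,u)\in[M]\times[k]\times[h]$. Hence $m=(k+1)N$. Each job has the volume stated below on its *eligible* processors, and volume $NT$ on all others.

1. *Long jobs.* For each $a\in[h]^k$ there is a job with window $[0,T)$ and volume $1$, eligible only on $a$.
2. *Checkers.* For each frame, each $c\in[k]$, each edge $\{u,w\}$ with $u<w$, and all $x,y\in[M]$, there is a job of volume $1/(DT)$ whose window is the frame. It is eligible on $(x,c,u)$ and $(y,c,w)$.
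3. *Fillers.* Consider a sensor $(x,c,u)$ and a tick. If the tick is outside segment $x$ of its frame, there is one job eligible only on the sensor. Otherwise, for each $a$ with $a_c=u$, there is one job eligible on the sensor and on $a$. These jobs have the tick as their window. Their volume is $1/(Qn_fT)$, where $n_f$ is the total number of fillers.

There are at most $D$ checkers. The windows form a laminar family with three levels, and the instance has size polynomial in $h$.

**Lemma 3.** *If $\chi(G)^k\le h$, then $\mathcal I(G)$ has a schedule of energy at most $3N/h^{(2k-3)\beta}$.*

**Lemma 4.** *From a schedule for $\mathcal I(G)$ of energy less than $N/2^\alpha$, one can compute in polynomial time an independent set of $G$ with at least $(h/2)^{1/k}$ vertices.*

The two energy bounds differ by a factor of order $m^{(2-3/k)\beta}$. Taking $k$ large gives the lower bound.

**Theorem 1.** *Let $\epsilon>0$. Unless P = NP, non-preemptive speed scaling on unrelated processors has no polynomial-time $m^{2(\alpha-1)-\epsilon}$-approximation. This holds even for laminar instances in which $n$ is polynomial in $m$.*

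## 4 Approximation for Unrelated Processors

A job that runs on processor $i$ during an interval $V$ denies this processor to all jobs whose windows lie in $V$. Our relaxation charges the job for serving them elsewhere. Charging for all of them could count a job $m$ times at each level of the recursion. We therefore confine the job to a *block*, roughly a $1/m$ fraction of $V$, and charge only for the windows inside that block.

The relaxation ignores conflicts with jobs whose windows extend beyond the block. We resolve these conflicts during rounding, by shrinking the job once more by a factor of roughly $m$.

Apply Lemma 2 with $p=8$, and replace each execution interval by a cell inside it of at least a quarter of its length. This gives a schedule $S^*$ with $E(S^*)=O(\mathrm{OPT})$ in which every job $j$ occupies a cell of length at least $|U_j|/Y$, where $Y:=4Z=O(n^3)$. Set
$$L:=\lfloor\log Y\rfloor+1,\qquad C:=2L+1,$$
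and let $q$ be the smallest power of two satisfying
$$q>2mL(1+C\log n)\qquad\text{and}\qquad q\ge 8m\log q. \tag{1}$$
Then $q=O(m\log^3(n+m))$. For a cell $u$, let $J(u)$ be the set of jobs whose windows lie in $u$.

**Definition 5 (Slots and Blocks).** *A slot is a pair $(i,V)$ of a processor and a cell. It suits job $j$ if $V\subseteq W_j$ and $|V|\ge|U_j|/Y$. We write $e(j,i,V):=v_{ij}^\alpha/|V|^\beta$.*

*The blocks of $V$ are its $q$ subcells of length $|V|/q$. A block $B$ is light if $|J(B)|\le|J(V)|/m$.*

Fewer than $m$ blocks of $V$ fail to be light.

**Definition 6 (Recursive Matching).** *Let $u$ be a cell and $A$ a set of processors. If $J(u)=\emptyset$, put $\Phi(u,A):=0$. Otherwise, let $\Phi(u,A)$ be the minimum cost of matching the jobs of $J(u)$ to distinct slots that suit them and whose processors are in $A$. Matching $j$ to $(i,V)$ costs*
$$e(j,i,V)+\omega(i,V,A),$$
*where $\omega(i,V,A)$ is the $(q/2)$-th smallest of the values $\Phi(B,A\setminus\{i\})$ over the light blocks $B$ of $V$. If there is no matching, then $\Phi(u,A):=\infty$.*

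The slots of a matching may overlap, even on the same processor.

**Lemma 5.** *We have $\Phi([0,2),[m])\le2E(S^*)$. This value, and all values and matchings in its recursion, can be computed in polynomial time.*

**Rounding Procedure.** Each unscheduled job is kept in an *open* slot that suits it. A slot may hold several jobs, and it is closed as soon as it becomes empty. Each open slot $(i,V)$ carries a set of processors $A\ni i$ as its *label*.

We start with the matching for $\Phi([0,2),[m])$ and give all its slots the label $[m]$. In each round, we pick an open slot $(i,V)$ with $|V|$ maximum, let $A$ be its label, and perform the following steps.

1. Choose a light block $B$ of $V$ with $\Phi(B,A\setminus\{i\})\le\omega(i,V,A)$ that has not been chosen before and meets no interval reserved on a processor in $A$.
2. Remove the jobs of $J(B)$ from their slots.
3. Choose a cell $P\subseteq B$ of length $|B|/q$ and clear it. That is, move every job whose slot lies in $P$ to an open slot in $B\setminus P$ that suits it and has the same processor and length. No slot may receive more than one job in this step.
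4. *Reserve* the first eighth of $P$ on processor $i$. Execute the jobs of $(i,V)$ there, for equal amounts of time, and close $(i,V)$.
5. Place the jobs of $J(B)$ according to the matching for $\Phi(B,A\setminus\{i\})$. Newly opened slots get the label $A\setminus\{i\}$. Slots that are already open keep their labels.

**Lemma 6.** *All steps can be carried out in polynomial time, and no slot ever holds more than $C$ jobs.*

Each job thus receives at least a $1/(8q^2C)$ fraction of its final slot, which leads to the upper bound.

**Theorem 2.** *If time windows do not depend on the processor, then non-preemptive speed scaling on unrelated processors has a deterministic polynomial-time approximation algorithm with ratio $O\big((m^2\log^7(n+m))^{\alpha-1}\big)$.*

## 5 Few Processor Types

Suppose that the instance has $K$ types. We keep only the $n$ most efficient processors of each type, and we round efficiencies down to powers of $1+1/p$. This loses a factor of at most $(1+1/p)^\alpha$. In this section, OPT refers to the rounded instance.

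A *class* $c$ consists of the $m_c$ processors with a given type and efficiency. Efficiencies are unbounded, so there may be as many as $Kn$ classes. We will show that only a small number of them need to be recorded in each cell.

The word *few* means at most $(Kp\log n)^{O(1)}$. Wherever the algorithm allows few objects, it uses the explicit bound given by the analysis. Let $Z'$ be the smallest power of two that is at least $4pZ$.

**Definition 7 (Request).** *A request of a cell $w$ is a triple $(c,\ell,X)$, where $c$ is a class, $X\subseteq w$ is an interval, and both $\ell\le|X|$ and the endpoints of $X$ are multiples of $|w|/Z'$. It is served by any aligned interval of length $\ell$ inside $X$ on a processor of class $c$.*

*A job $j$ may issue a request of its home if $X\subseteq W_j$. The cost is the energy of executing $j$ on class $c$ for time $\ell$.*

**Lemma 7.** *There is a schedule $\hat S$ of energy at most $(1+2^\alpha/p)(1-3/p)^{-3\beta}\,\mathrm{OPT}$ in which each job issues a request served by its execution interval, such that:*

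*(a) the interval of each job $j$ has length at least $|U_j|/(2Z)$;*

*(b) the jobs with a common home issue few distinct requests;*

*(c) if $j$ and $j'$ run on the same type and the interval of $j'$ contains $U_j$, then $\sigma(j')\ge\sigma(j)/\lambda$.*

**Definition 8 (Simple Profile).** *A profile for a cell $u$ gives a number $\kappa(c,t)\in\{0,\dots,m_c\}$ of available processors for each class $c$ and time $t\in u$. It is simple if each type has an efficiency threshold such that the following hold.*

1. *For classes above the threshold of their type, $\kappa(c,\cdot)=0$.*
2. *For all but few of the other classes, $\kappa(c,\cdot)=m_c$.*
3. *Each $\kappa(c,\cdot)$ is a right-continuous step function. Its breakpoints are among the points of Proposition 1(c), applied to the two ends of $u$.*

**Dynamic Program.** Let $\mathcal T$ be the tree of all cells that contain a home, or that lie in a home $w$ and have length at least $|w|/(2Z)$. A *state* $(u,R,\kappa)$ consists of a cell $u\in\mathcal T$, a simple profile $\kappa$, and a multiset $R$ of at most $n$ inherited requests. We require that $R$ has few distinct elements, each a request of a proper ancestor $w$ of $u$ with $|w|\le2Z|u|$.

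Let $u_1,u_2$ be the halves of $u$. To compute the value $F(u,R,\kappa)$, we enumerate the following choices.

1. A multiset $R'$ of requests of $u$ with few distinct elements. Its cost is that of a cheapest perfect matching between $R'$ and the jobs with home $u$, in which each job gets a request that it may issue.
2. A partition of the multiset $R+R'$ into $R_0,R_1,R_2$. For each request in $R_0$, we also choose a serving interval inside $u$ that has the midpoint of $u$ in its interior.
3. Simple profiles $\kappa_1,\kappa_2$ for $u_1,u_2$ such that, for $i=1,2$, every class $c$ and every $t\in u_i$,
$$\kappa_i(c,t)+\#\{\text{intervals chosen for }R_0\text{ on class }c\text{ that contain }t\}\le\kappa(c,t). \tag{2}$$

If $u_i\in\mathcal T$, then $(u_i,R_i,\kappa_i)$ must be a state. Otherwise we require $R_i=\emptyset$ and $\kappa_i=0$, and we assign this triple the value $0$. We let $F(u,R,\kappa)$ be the minimum of
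$$\mathrm{cost}(R')+F(u_1,R_1,\kappa_1)+F(u_2,R_2,\kappa_2),$$
or $\infty$ if there is no valid choice. The *root state* consists of the root, no requests, and the profile $\kappa(c,\cdot)=m_c$.

**Lemma 8.** *The root state has value at most $E(\hat S)$, and a schedule whose energy equals this value can be read off from the table.*

**Theorem 3.** *Suppose that the processors have $K$ types and that time windows do not depend on the processor. For $0<\epsilon<1$, a $(1+\epsilon)$-approximate schedule can be computed in time $2^{(K\log n/\epsilon)^{O(1)}}$ times a polynomial in the input size.*

## 6 Conclusion

On unrelated processors with common time windows, forbidding preemption raises the achievable approximation ratio from a constant to a polynomial in $m$ with exponent $2(\alpha-1)$, unless P = NP. We do not know whether the factors of $\log n$ in Theorem 2 can be removed. We also leave open whether the scheme of Theorem 3 can be made polynomial for uniformly related processors.

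## References

1. Antoniadis, A., Huang, C.C.: Non-preemptive speed scaling. In: SWAT. LNCS, vol. 7357, pp. 249–260. Springer (2012)
2. Bampis, E., Kononov, A., Letsios, D., Lucarelli, G., Nemparis, I.: From preemptive to non-preemptive speed-scaling scheduling. In: COCOON. LNCS, vol. 7936, pp. 134–146. Springer (2013)
3. Bampis, E., Kononov, A., Letsios, D., Lucarelli, G., Sviridenko, M.: Energy efficient scheduling and routing via randomized rounding. In: FSTTCS. LIPIcs, vol. 24, pp. 449–460 (2013)
4. Bampis, E., Letsios, D., Lucarelli, G.: Speed-scaling with no preemptions. arXiv:1407.7654 (2014)
5. Chan, T.M.: Approximate nearest neighbor queries revisited. Discrete Comput. Geom. 20(3), 359–373 (1998)
6. Cohen-Addad, V., Li, Z., Mathieu, C., Milis, I.: Energy-efficient algorithms for non-preemptive speed-scaling. arXiv:1402.4111 (2014)
7. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57(2), 187–199 (1998)
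8. Huang, C.C., Ott, S.: New results for non-preemptive speed scaling. In: MFCS. LNCS, vol. 8635, pp. 360–371. Springer (2014)
9. Im, S., Li, S., Moseley, B., Torng, E.: A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In: SODA. SIAM (2015)
10. Im, S., Shadloo, M.: Brief announcement: A QPTAS for non-preemptive speed-scaling. In: SPAA. ACM (2016)
11. Yao, F.F., Demers, A.J., Shenker, S.: A scheduling model for reduced CPU energy. In: FOCS. pp. 374–382. IEEE (1995)
12. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 103–128 (2007)

## A Proof of Lemma 1

Put $z:=2n+1$. For a job $j$, let $g$ be the power of two with $z|W_j|\le g<2z|W_j|$. Then $g\le6n|W_j|$, so it suffices to obtain $|U_j|\le g$. If $g\ge2$, this always holds.

Otherwise, $1/g$ is an integer coprime to $z$. The numbers $a/z$ therefore run through all multiples of $g/z$ modulo $g$, each exactly once. Since $|W_j|\le g/z$, at most one value of $a$ puts a multiple of $g$ in the interior of the translated window. All other values give $|U_j|\le g$.

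Each job thus excludes at most one of the $z>n$ values of $a$. □

## B Proof of Proposition 1

(a) Choose a power of two $g$ with $p+1\le|I|/g<2p+2$. The interval $I$ contains more than $|I|/g-2$ cells of length $g$, hence at least $p$. Take all of them, or $2p-1$ consecutive ones if there are more. The length lost is less than $3g\le3|I|/p$.

(b) Each half of a union of $r$ cells is a union of $r$ cells of half the length. Moreover, the length of an aligned interval determines the length of its cells, so fewer than $2p$ of its positions contain a given point.

(c) If such an interval has an endpoint in the interior of $u$, then its cells have a length $g$ between $|u|/(4pZ)$ and $|u|$. There are $O(\log(pn))$ possible values of $g$. For each, the endpoints are multiples of $g$ within distance $2pg$ of $t$. □

## C Proof of Lemma 2

Start with an optimal schedule. In each execution interval, choose an aligned interval by Proposition 1(a), and call it the *shield* of the job. Deleting the first and the last cell of the shield leaves the *core*.

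A processor *blocks* job $j$ if $W_j$ is a proper subset of a shield on that processor. The processor that executes $j$ does not block it. Let $i(j)$ be a most efficient processor of the same type that does not block $j$, and let $b_j$ be its efficiency.

*Spare intervals.* The cores on $i(j)$ and the gaps around them divide the time axis into at most $3n$ pieces. One piece overlaps $W_j$ in length at least $|W_j|/(3n)$. Suppose that this piece is a core. Since $i(j)$ does not block $j$, the window $W_j$ then contains the first or the last cell of the corresponding shield. That cell is at least $1/(2p)$ times as long as the core. So whether the piece is a core or a gap, $W_j$ contains an interval of length $|W_j|/(6pn)$ that avoids all cores on $i(j)$.

Divide this interval into $2n$ parts of length $|W_j|/\lambda$. In order of non-decreasing window length, give each job one of its parts as a *spare interval*, disjoint from all earlier spare intervals. This is possible because each earlier spare interval meets at most two parts.

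*The schedule.* Job $j$ stays in its core if the core has length at least $|W_j|/\lambda$ and its processor has efficiency at least $b_j/\lambda$. Otherwise it moves to its spare interval on $i(j)$.

A move costs no more than staying in the core. If the first condition fails, the job gets more time on a processor that is at least as efficient. If the second fails, its volume drops by a factor greater than $\lambda$, while its time drops by a factor of at most $\lambda$.

Finally, apply Proposition 1(a) to all intervals once more. Each of the three shrinking steps loses a factor of at most $(1-3/p)^{-\beta}$ in energy. Job $j$ ends with length at least $|W_j|/(2\lambda)\ge|U_j|/Z$, and $b_j/\lambda\le\sigma(j)\le b_j$.

*The numbers $b_j$.* If $W_j\subseteq W_{j'}$, then every processor that blocks $j'$ also blocks $j$. This gives $b_j\le b_{j'}$ for jobs on the same type.

Now consider the jobs with home $u$. A shield that contains one of their windows contains the midpoint of $u$ and has length at least $|u|/(6n)$. By Proposition 1(c), such shields have $O(p\log(pn))$ endpoints in the interior of $u$. The set of processors blocking $j$ is determined by comparing $r_j$ and $d_j$ with these points and with the ends of $u$. There are $O(p^2\log^2(pn))$ possible outcomes. □

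## D Proof of Lemma 3

Fix a proper coloring $f$ with $\chi(G)$ colors. The *color vector* of $a\in[h]^k$ is $(f(a_1),\dots,f(a_k))$. There are at most $h$ color vectors. Give each of them its own run of $M/h$ consecutive frames, and assign arbitrary color vectors to any remaining frames.

Execute each long job throughout the run of its color vector, which has length $T/h=h^{2k-3}$. The long jobs together cost
$$E_0:=N/h^{(2k-3)\beta}\ge T^{-\alpha}.$$

In a frame with color vector $\gamma$, call a sensor $(x,c,u)$ *free* if $f(u)\ne\gamma_c$. Execute every filler on its sensor, with one exception: the fillers of a free sensor $(x,c,u)$ in segment $x$ go to their main processors. Such a processor $a$ has $f(a_c)\ne\gamma_c$, so its long job does not run in this frame.

Every free sensor is now empty during its own segment. Adjacent vertices have different colors, so every checker is eligible on a free sensor, and we execute it in that empty segment.

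Jobs that share a segment or a tick on one processor divide it equally. Each checker gets time at least $1/D$, so the checkers cost at most $D(DT)^{-\alpha}D^\beta=T^{-\alpha}$. Each filler gets time at least $1/(Qn_f)$, so the fillers also cost at most $T^{-\alpha}$. The total is at most $3E_0$. □

## E Proof of Lemma 4

A job on an ineligible processor costs at least $(NT)^\alpha/T^\beta\ge N$. Hence all jobs run on eligible processors.

A long job of length less than $2$ costs more than $2^{-\beta}$, so there are fewer than $N/2$ such jobs. Every other long job covers a whole segment. Consequently, there is a frame in which at least $N/(2M)=h/2$ long jobs each cover a segment. Let $X\subseteq[h]^k$ be the set of their indices.

We claim that each projection $X_c:=\{a_c:a\in X\}$ is independent in $G$. Suppose that $a_c$ and $a'_c$ are adjacent, where $a\in X$ covers segment $x$ of the frame and $a'\in X$ covers segment $y$.

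The sensor $(x,c,a_c)$ executes a filler in every tick of the frame. Outside segment $x$, its fillers have no other eligible processor. Inside segment $x$, the fillers that it shares with $a$ cannot run on $a$. The same holds for the sensor $(y,c,a'_c)$.

One checker of this frame is eligible on exactly these two sensors. Its execution interval contains no whole tick, so it is shorter than $2/Q$. Its energy is therefore at least
$$(DT)^{-\alpha}(Q/2)^\beta\ge N,$$
a contradiction.

Since $\prod_c|X_c|\ge|X|\ge h/2$, the largest projection has at least $(h/2)^{1/k}$ vertices. □

## F Proof of Theorem 1

Suppose that an $m^{2\beta-\epsilon}$-approximation exists, and fix $k\ge2$ with $k\epsilon>3\beta$. Since $m=(k+1)h^k$, all sufficiently large $h$ satisfy
$$m^{2\beta-\epsilon}\cdot\frac{3N}{h^{(2k-3)\beta}}<\frac{N}{2^\alpha}.$$
By Lemmas 3 and 4, we can therefore find an independent set of size at least $(h/2)^{1/k}$ in every sufficiently large $h$-vertex graph $G$ with $\chi(G)^k\le h$.

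Now take any graph on $h$ vertices, with $h$ large. While at least $\sqrt h$ vertices remain, apply this procedure to the remaining graph, give the independent set a new color, and delete it. At the end, give each remaining vertex its own color.

If all calls succeed, then each deleted set has at least $h^{1/(2k)}/2$ vertices, and we use at most $3h^{1-1/(2k)}$ colors. If a call fails, then the chromatic number exceeds $h^{1/(2k)}$, and we simply use $h$ colors. In both cases the approximation ratio is at most $3h^{1-1/(2k)}\le h^{1-1/(3k)}$. By [12], this implies P = NP. □

## G Proof of Lemma 5

*Running time.* Each recursive call removes one processor from $A$ and divides the number of jobs by at least $m$. Hence every set $A$ that occurs omits at most $1+\log_m n$ processors, and there are at most $2mn$ such sets. Each job is suited by at most $2Ym$ slots. Every cell that occurs is the root or a block of one of these slots. We thus solve polynomially many bipartite matching problems of polynomial size.

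*Value.* Let $E^*(u)$ be the energy that $S^*$ spends on $J(u)$. We show by induction on $|J(u)|$ that
$$\Phi(u,A)\le2E^*(u)$$
whenever $S^*$ executes all jobs of $J(u)$ on processors in $A$. This is clear for $J(u)=\emptyset$. Otherwise, match each $j\in J(u)$ to the slot $(i_j,V_j)$ that it occupies in $S^*$. These slots are distinct and suit their jobs.

Let $\Sigma_j$ be the sum of $E^*(B)$ over all blocks $B$ of $V_j$. At most $q/4$ blocks have $E^*(B)>4\Sigma_j/q$, and fewer than $m\le q/4$ blocks are not light. At least $q/2$ blocks remain.

For each remaining block $B$, job $j$ occupies $i_j$ throughout $B$, and $j\notin J(B)$. So $S^*$ executes $J(B)$ on $A\setminus\{i_j\}$. The induction hypothesis now gives $\omega(i_j,V_j,A)\le8\Sigma_j/q$.

A window lies in at most $m$ of the intervals $V_j$, so $\sum_j\Sigma_j\le mE^*(u)$. By (1), the matching costs at most $(1+8m/q)E^*(u)\le2E^*(u)$. □

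## H Proof of Lemma 6

We argue by induction over the rounds. A round opens only slots that are shorter than the slot it picks. Hence the lengths of the picked slots, and of the chosen blocks, never increase, and no slot is picked twice. Also, every job scheduled so far has a window of length at least $|V|$, so the jobs of $J(B)$ are still unscheduled in Step 2.

*Number of jobs in a slot.* A slot $(i',V')$ starts with at most one job. It gains jobs only in rounds with $V'\subseteq B$, and at most two in each such round.

If $|B|>Y|V'|$, then every job in the slot has its home inside $B$. The slot is then emptied in Step 2 and ends the round with at most one job. These rounds precede those with $|B|\le Y|V'|$. There are at most $L$ of the latter, since no block is chosen twice. Hence the slot never holds more than $1+2L=C$ jobs.

*Step 3.* After Step 2, every job whose slot lies in $B$ has a window extending beyond $B$. Its home therefore contains $B$, and its slot has length at least $|B|/Y$. Group the open slots in $B$ of length at most $|B|/q$ by processor and length. There are at most $mL$ groups.

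Let $P_1,\dots,P_q$ be the candidates for $P$, from left to right. For a fixed group, let $n_t$ be the number of its slots in $P_t$. Open slots are nonempty, so $\sum_tn_t\le n$. Call $t$ *bad* for this group if
$$Cn_t>\sum_{t'<t}n_{t'}\qquad\text{or}\qquad Cn_t>\sum_{t'>t}n_{t'}.$$
At the first index that satisfies the left inequality, the prefix sum becomes at least $1$. At each further such index, it grows by a factor greater than $1+1/C$. Since $(1+1/C)^C\ge2$, there are at most $1+C\log n$ such indices. The right inequality is symmetric.

By (1), some index $t$ is bad for no group, and we choose $P:=P_t$. Each group has at most $Cn_t$ jobs in $P$, and at least that many open slots in $B$ on each side of $P$. The window of each of these jobs extends beyond one end of $B$, so it contains all of $B$ on that side of $P$. We can therefore move the jobs to distinct slots that suit them.

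*An invariant.* If $(i',V')$ is open with label $A'$, then every reserved interval on a processor in $A'$ that meets $V'$ has length at most $|V'|/16$.

Indeed, after Step 3, every open slot that meets $P$ strictly contains $P$. It is thus at least $16$ times as long as the interval reserved in Step 4. A slot opened in Step 5 lies in $B$ and has label $A\setminus\{i\}$. By Step 1, it meets no reserved interval on these processors.

*Step 1.* At least $q/2$ light blocks satisfy the cost condition. Fewer than $m$ blocks of $V$ have been chosen before.

Consider an interval reserved on a processor in $A$ that meets $V$. It is a cell of length $|V''|/(8q^2)$, created by an earlier slot whose cell $V''$ contains $V$.

- There are at most $m\log q$ such slots with $|V''|<q|V|$. Each of their reserved intervals meets only one block of $V$.
- If $|V''|\ge q|V|$, then the block chosen for that slot contains $V$. As no block is chosen twice, these reserved intervals have distinct lengths. By the invariant, the lengths are powers of two between $|V|/(8q)$ and $|V|/16$. Together, these intervals meet at most $q/8+3$ blocks.

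By (1), the number of excluded blocks is at most
$$(m-1)+m\log q+\frac q8+3\le2m\log q+\frac q8<\frac q2 .$$
So a valid block exists. Both $B$ and $P$ can be found by trying all $q$ candidates. □

## I Proof of Theorem 2

Each round schedules at least one job, so there are at most $n$ rounds. Every job runs inside a slot that suits it, and hence inside its window. Since $i\in A$, Step 1 keeps the reserved intervals on each processor disjoint. The schedule is therefore feasible.

Let $\Psi$ be the sum of $e(j,i,V)$ over all jobs, evaluated at their current or final slots, plus the sum of $\omega(i,V,A)$ over all open slots with their labels. Initially, $\Psi=\Phi([0,2),[m])$.

Steps 2 and 3 do not increase $\Psi$, because moved jobs keep their processor and their slot length. Step 4 subtracts $\omega(i,V,A)$, and Step 5 adds at most $\Phi(B,A\setminus\{i\})\le\omega(i,V,A)$. By Lemma 5, we end with $\Psi\le2E(S^*)$.

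By Lemma 6, a job with final slot $(i,V)$ runs for time at least $|V|/(8q^2C)$. The total energy is thus at most
$$(8q^2C)^\beta\cdot2E(S^*)=O\big((m^2\log^7(n+m))^\beta\big)\cdot\mathrm{OPT}.\qquad\square$$

## J Proof of Lemma 7

Take the schedule of Lemma 2, and group the jobs by home, class and execution length. For each home, part (ii) of that lemma leaves few classes, and part (i) leaves few lengths.

Fix a group, and let $\mu$ be the midpoint of its home. A job whose interval has $\mu$ in its interior uses this interval as $X$. By Proposition 1(b), this yields at most $2p$ distinct requests. We now treat the intervals to the right of $\mu$. Those to the left are handled symmetrically.

Number these jobs and their intervals so that the right endpoints satisfy $t_1\le t_2\le\cdots$. Choose an offset $a\in[p]$, and pair jobs $r$ and $r+1$ whenever both exist and $r\equiv a\pmod p$. Reassign the jobs, in order, to the first intervals of the list. A single job takes one interval, and a pair shares one interval in halves.

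Each job is halved for at most two offsets. Hence some offset increases the energy of these jobs by a factor of at most $1+2\cdot2^\beta/p=1+2^\alpha/p$.

Job $r$ now uses an interval with number at most $r-\lfloor(r-1)/p\rfloor$. Define
$$\rho_1:=1,\qquad \rho_{i+1}:=\rho_i+1+\lfloor(\rho_i-1)/p\rfloor .$$
If $\rho_i\le r<\rho_{i+1}$, then the new interval of job $r$ has number at most $\rho_i$. It therefore lies in $X:=[\mu,t_{\rho_i})$. This interval $X$ is contained in $[\mu,t_r)$, and hence in the window of the job. The job issues the request with its class, its new length, and $X$.

Since $\rho_{i+1}\ge(1+1/p)\rho_i$, only $O(p\log n)$ different intervals $X$ occur in this way. This proves (b). All execution intervals are still aligned, and (a) holds. Their cells are longer than $|U_j|/(4pZ)$, so the requests satisfy Definition 7.

For (c), note that no job changes its class. The new interval of $j'$ lies in the old interval of a job $j''$ of the same class. If it contains $U_j$, then $W_j\subseteq W_{j''}$, and Lemma 2 gives
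$$\sigma(j')=\sigma(j'')\ge b_{j''}/\lambda\ge b_j/\lambda\ge\sigma(j)/\lambda.\qquad\square$$

## K Proof of Lemma 8

*From the table to a schedule.* Unwinding a finite value of the root state gives each job a request, and each request a serving interval. By (2), at most $m_c$ intervals of class $c$ contain any given time. Greedy interval coloring assigns them to the processors of the class. The energy is the sum of the matching costs.

*From $\hat S$ to the table.* For a cell $u$, let $R$ consist of the requests of those jobs whose intervals lie in $u$ and whose homes properly contain $u$. By Lemma 7(a), these homes have length at most $2Z|u|$. By Lemma 7(b), the multiset $R$ therefore has few distinct elements.

Let the threshold $\theta_\tau$ be the largest efficiency of type $\tau$ used by an interval inside $u$, or $0$ if there is none. For classes above their threshold, put $\kappa(c,\cdot):=0$. For the other classes, put
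$$\kappa(c,t):=m_c-\#\{\text{intervals of class }c\text{ that contain }t\text{ and are not contained in }u\}.$$

We check that $\kappa$ is simple. Let $j'$ be a job counted in this formula, and let $\tau$ be its type. Its home properly contains $u$, so its interval has length at least $|u|/(2Z)$. The closure of the interval contains an end of $u$. Hence the breakpoints are as required.

It remains to show that such jobs $j'$ use few classes. Those with $|U_{j'}|<8pZ^2|u|$ have $O(\log(pn))$ possible homes, and so they use few classes by Lemma 7(b).

Suppose instead that $|U_{j'}|\ge8pZ^2|u|$. Then the interval of $j'$ consists of cells longer than $2Z|u|$, and one of them contains $u$. Let $j$ be a job that attains $\theta_\tau$. Its home meets $u$ and has length at most $2Z|u|$, so it lies in that same cell. Lemma 7(c) gives $\theta_\tau/\lambda\le\sigma(j')\le\theta_\tau$. This leaves $O(p\log\lambda)$ classes per type, and so $\kappa$ is simple.

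At the state $(u,R,\kappa)$, let $R'$ be the requests of the jobs with home $u$. Let $R_0$ be the requests whose intervals lie in $u$ but in neither half, and serve them as in $\hat S$. Pass the other requests to the halves that contain their intervals. By Lemma 7(a), no interval lies in a cell outside $\mathcal T$.

Thresholds do not increase from a cell to its halves. Thus (2) holds in each of the three possible cases:

- For a class above the threshold of $u$, all its terms are zero.
- For a class not above the threshold of $u_i$, it holds with equality.
- For any other class, $\kappa_i(c,\cdot)=0$, and it follows from the feasibility of $\hat S$.

Raising the profile of the root to $\kappa(c,\cdot)=m_c$ preserves (2). These choices have total cost at most $E(\hat S)$. □

## L Proof of Theorem 3

By Lemmas 7 and 8, the approximation ratio is at most
$$(1+1/p)^\alpha\,(1+2^\alpha/p)\,(1-3/p)^{-3\beta}.$$
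This is at most $1+\epsilon$ for a suitable $p=O(1/\epsilon)$.

The size of $\mathcal T$ is polynomial in $p$ and the input size. For a fixed cell, each request multiset and each simple profile is described by few integers, each from a range of size $(Kpn)^{O(1)}$. The same is true of the intervals chosen for $R_0$, because each request has at most $2p$ options by Proposition 1(b). Hence each cell has $2^{(Kp\log n)^{O(1)}}$ states and choices, and each choice is evaluated in polynomial time. □

## M Processor-Dependent Time Windows

**Theorem 4.** *Let $\epsilon>0$. If both volumes and time windows may depend on the processor, then non-preemptive speed scaling is NP-hard to approximate within $n^{(\alpha-1)/2-\epsilon}$, even with five processors.*

*Proof.* Take a 3-SAT formula with $h$ clauses and variables in total. Give each clause and each variable its own unit interval, divided into $Q$ ticks, and a *long job* of volume $1$ with that window. A clause job is eligible on processors 1, 2 and 3, which stand for its three literals. A variable job is eligible on processors 4 and 5, which stand for the two truth values.

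Consider the $c$-th literal of a clause, a tick $x$ of the clause, and a tick $y$ of the variable of that literal. For each such choice, create a *filler* of volume $1/(Qn)$ with two eligible processors. On processor $c$, its window is $x$. On the processor whose truth value falsifies the literal, its window is $y$.

On each ineligible processor, a job has a unit window and volume $Q$. The number of jobs satisfies $n\le4hQ^2$.

If the formula is satisfiable, run the long jobs throughout their windows, according to a satisfying assignment and one true literal per clause. Every filler then has an eligible processor with no long job in its tick, and it gets time at least $1/(Qn)$ there. The total energy is at most $h+1$.

Conversely, consider a schedule of energy less than $(Q/2)^\beta$. It uses only eligible processors, and every long job covers a whole tick. If a clause job chose a literal that its variable job falsifies, then the filler for the two covered ticks could not be executed. So the formula is satisfiable.

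The resulting gap is $(Q/2)^\beta/(h+1)$. It exceeds $n^{\beta/2-\epsilon}$ when $Q$ is a sufficiently large fixed power of $h$. □
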